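# An affine-scaling trust-region method for bound-constrained nonlinear equations that are smooth only inside the box

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a system $F(x)=0$ on a box whose merit function $f=\|F\|^2/2$ is continuously differentiable only in the interior of the box. Our method uses a truncated minimum scaling, a safeguarded trust-region step and damped nonmonotone backtracking. Every accumulation point satisfies the first-order conditions in their sequential form. This needs no hypothesis at the boundary, no Lipschitz condition, no compact level set and no nondegeneracy. If $f$ is also semialgebraic, or definable in a polynomially bounded o-minimal structure, then every run with an accumulation point converges and has finite length. Other o-minimal structures are covered under a growth bound on the gradient. For bounded iterates and a gradient that is continuous up to the boundary, the scaled gradient tends to zero. This is the conclusion stated by Sun and Zhu, and a linear example shows that it can fail for their unmodified algorithm.

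**Key words:** bound constraint; affine scaling; trust region; nonmonotone line search; boundary singularity; Kurdyka–Łojasiewicz inequality

## 1 Introduction

This paper concerns the system

$$F(x)=0,\qquad x\in\Omega=\{x\in\mathbf R^n\mid l_i\le x_i\le u_i,\ i=1,\dots,n\},\tag{1.1}$$

where $-\infty\le l_i<u_i\le+\infty$. The map $F$ takes values in $\mathbf R^n$ and need only be defined on the interior $\Omega^\circ$. Equations containing fractional powers, logarithms or ratios of the variables are often of this kind, and they are a main reason for keeping iterates strictly feasible. We write $f=\|F\|^2/2$ and $g=\nabla f$.

Affine scaling in the sense of Coleman and Li [2] was applied to (1.1) by Bellavia, Macconi and Morini [3], and was combined with backtracking by Zhu [4]. Kanzow and Klug [5] treated semismooth equations using the minimum scaling $D(x)$. Sun and Zhu [1] joined that scaling to the nonmonotone search of [6]. Their main result, [1, Theorem 3.2], asserts that

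$$\lim_{k\to\infty}\|D(x_k)^{1/2}g(x_k)\|=0\tag{1.2}$$

without nondegeneracy. It assumes a compact level set and bounded scaled model Hessians, and its argument uses a Lipschitz gradient. All these analyses require $f$ to be continuously differentiable up to the boundary.

Two other lines of work are close to ours. The first allows nondifferentiability on the boundary. Bian, Chen and Ye [7] and Haeser, Liu and Ye [8] bound the work needed to reach an approximately stationary point. The first-order method of [8] uses a logarithmic barrier tied to the tolerance, and assumes a uniform quadratic upper bound on $f$ in the scaled variables.

The second line proves convergence of the whole sequence from a Kurdyka–Łojasiewicz (KL) inequality [9, 10]. The nonmonotone results [11, 12, 13] rest on a relative error condition or a locally Lipschitz gradient. For Bregman methods with limits on the boundary, Chen and So [14] introduced a KL inequality scaled by the Hessian of the kernel; see also Chen, Fan and So [15].

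We modify the algorithm of [1]. Some modification is unavoidable, because (1.2) can fail for that algorithm under its stated assumptions (Example 2.1). For the modified method, assuming $f\in C^1(\Omega^\circ)$, we prove the following.

* Every accumulation point satisfies the sequential first-order condition of [8] (Theorem 3.1). In particular, (1.2) holds if the iterates are bounded and $g$ extends continuously to $\Omega$ (Corollary 3.1).
* If $f$ is definable in a polynomially bounded o-minimal structure near one accumulation point, the whole sequence converges and has finite length (Theorem 3.2). Here $f$ may have no continuous extension to the limit, and $g$ may be unbounded near it. The same holds in any o-minimal structure under a growth bound on $g$, which cannot simply be omitted (Example 3.1).
* If $f$ is definable in a polynomially bounded structure on all of $\Omega^\circ$, a change of variables removes even the need for an accumulation point. Each coordinate then converges in $[-\infty,+\infty]$ (Corollary 3.2).

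It is classical that limits of barrier minimizers satisfy the sequential condition; see [8, Theorem 1]. Here it is reached by descent on $f$ itself. To our knowledge, Theorem 3.2 is the first convergence result for the iterates of an affine-scaling method that covers every semialgebraic $C^1$ system on a bounded open box.

Section 2 gives the motivating examples and the algorithm. Section 3 contains the convergence analysis.

## 2 Algorithms

The norm $\|\cdot\|$ is Euclidean, and we abbreviate $f_k=f(x_k)$, $g_k=g(x_k)$, and so on. Our standing hypothesis is the following.

**Assumption 1** The function $f$ is continuously differentiable on $\Omega^\circ$.

Fix $\gamma>0$. The minimum scaling is $D(x)=\operatorname{diag}(d_i(x))$, where $d_i=1$ if both bounds on $x_i$ are infinite, and otherwise

$$d_i(x)=\min\{x_i-l_i+\gamma\max\{0,-g_i(x)\},\ u_i-x_i+\gamma\max\{0,g_i(x)\}\}.\tag{2.1}$$

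The algorithm of [1] computes a minimizer $p_k$ of the Gauss–Newton model on $\|D_k^{-1/2}p\|\le\Delta_k$. It then takes the first $\alpha_k\in\{1,\omega,\omega^2,\dots\}$ for which $x_k+\alpha_kp_k$ is feasible and passes a nonmonotone Armijo test with constant $\beta<1/2$. The radius is reduced only when the ratio of actual to predicted reduction is below $\eta_1<1$. This scheme can stall.

**Example 2.1** Fix any parameters for that algorithm, with stopping tolerance zero. Put $\mu=\min\{1,\gamma\}$ and $a=\min\{1,\Delta_0\sqrt\mu/3\}$. Let

$$\Omega=[0,4]^2,\qquad F(x)=a^{-1/2}\begin{pmatrix}1&2\\0&1\end{pmatrix}(x-z),\qquad z=(-a,1+a)^T.$$

The assumptions of [1] hold, since $F$ is affine and $\Omega$ is compact.

Consider the points $x(s)=z+as(1,-1)^T$ with $1<s<3/2$. There $g=-s(1,3)^T$ and $d_1,d_2\ge\mu$. The Newton step $p=z-x(s)$ satisfies $\|D^{-1/2}p\|<3a/\sqrt\mu\le\Delta_0$, so it solves the subproblem whenever $\Delta_k\ge\Delta_0$. We have $x(s)+\alpha p=x((1-\alpha)s)$, and $f$ is multiplied by $(1-\alpha)^2$. Hence every $\alpha\in(0,1]$ passes the Armijo test. The model is exact, so the ratio is at least one and the radius never decreases.

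Start from $x(s_0)$, where $s_0\in(1,3/2)$ and $1/s_0$ is not a finite product of numbers $1-\omega^j$. Then $x_k=x(s_k)$ with $s_k>1$, and $\alpha_k$ is the largest power of $\omega$ not exceeding $1-1/s_k$. Thus $\alpha_k>\omega(1-1/s_k)$, which gives

$$0<s_{k+1}-1<(1-\omega)(s_k-1).$$

The iterates are strictly feasible and tend to $(0,1)^T$, but $\|D_k^{1/2}g_k\|^2\ge10\mu$ for all $k$.

For smooth problems, the usual remedy is a safeguard based on the direction $-Dg$, as in [3, 5]. At a singular boundary this direction can stall as well.

**Example 2.2** Let $\Omega=[0,\infty)\times\mathbf R$ and $F(x)=(\sqrt2\,x_1^{1/4},x_2)^T$. Then $f=\sqrt{x_1}+x_2^2/2$ and $D=\operatorname{diag}(x_1,1)$. Any strictly feasible step $x^+=x-\alpha Dg$ with $\alpha>0$ satisfies

$$\sqrt{x_1}-\sqrt{x_1^+}\ge\alpha/4,\qquad x_2^+=(1-\alpha)x_2.$$

From the starting point $(1/64,1)^T$, the step sizes therefore sum to at most $1/2$, however they are chosen. The second coordinate stays at least $1/2$, so the root $0$ is never approached.

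We therefore truncate the scaling. Define

$$\bar d_i=\min\{1,d_i\},\qquad w_i=\frac{\bar d_i}{\max\{1,|g_i|\}},\qquad W=\operatorname{diag}(w_i),\qquad \chi(x)=\|W(x)^{1/2}g(x)\|.\tag{2.2}$$

A related damping of the scaling by the gradient, which makes unit steps feasible, was used by Hager, Mair and Zhang [16]. Directly from (2.2),

$$\chi^2\le\|D^{1/2}g\|^2\le\max\{1,\|D\|\}\max\{1,\|g\|\}\,\chi^2.\tag{2.3}$$

So $\chi$ is equivalent to the measure in (1.2) wherever $D$ and $g$ are bounded.

We also use the capped distances

$$\delta_i=\min\{1,x_i-l_i,u_i-x_i\},\qquad e_i=\begin{cases}\min\{1,x_i-l_i\},&g_i\ge0,\\ \min\{1,u_i-x_i\},&g_i<0.\end{cases}$$

Considering the two signs of $g_i$ in (2.1) gives

$$\delta_i\le\bar d_i,\qquad \min\{e_i,\gamma|g_i|\}\le\bar d_i\le e_i.\tag{2.4}$$

The trust-region subproblem is

$$\min_q\ \tfrac12\|F_k+J_kq\|^2\quad\text{s.t.}\quad\|W_k^{-1/2}q\|\le\Delta_k,\tag{2.5}$$

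where $J_k$ is $F'(x_k)$ or any substitute for it.

**Algorithm 2.1**

**Initialization step** Choose $\beta,\omega,\theta,\nu\in(0,1)$, $\kappa\in(0,\theta]$, $\tau\in(0,1]$, $K\ge1$, $\Delta_0>0$ and $x_0\in\Omega^\circ$. Set $R_0=f_0$ and $k=0$.

**Main step**

(1) If $\chi_k=0$, stop.

(2) (Optional.) Choose a trial point $y_k\in\Omega^\circ$. If

$$f(y_k)\le\nu f_k\quad\text{and}\quad\|y_k-x_k\|\le Kf_k^{1/4},\tag{2.6}$$

set $x_{k+1}=y_k$ and $R_{k+1}=f(y_k)$, and go to step 6.

(3) Compute an approximate solution $q_k$ of (2.5). Let $\hat q_k$ be its projection onto the box

$$Q_k=\{p\mid\theta(l-x_k)\le p\le\theta(u-x_k),\ \|p\|_\infty\le K\chi_k\}.$$

Put $v_k=-\theta W_kg_k$ and $p_k=(1-t)\hat q_k+tv_k$, where $t\in[0,1]$ is the least number for which

$$g_k^Tp_k\le-\kappa\chi_k^2.\tag{2.7}$$

(4) Let $\alpha_k$ be the first of $1,\omega,\omega^2,\dots$ such that

$$f(x_k+\alpha_kp_k)\le R_k+\beta\alpha_kg_k^Tp_k.\tag{2.8}$$

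Set $x_{k+1}=x_k+\alpha_kp_k$.

(5) Choose $R_{k+1}$ with

$$f_{k+1}\le R_{k+1}\le(1-\tau)R_k+\tau f_{k+1}.\tag{2.9}$$

(6) Choose $\Delta_{k+1}>0$, for instance by a ratio test. Increase $k$ by one and return to step 1.

We call an iteration *fast* if (2.6) is accepted, and *regular* otherwise. Note that (2.9) also holds at fast iterations. Step 2 is modelled on [5] and serves only to retain a fast local rate. The safeguard in step 3 costs $O(n)$ operations. The global results hold for arbitrary vectors $q_k$, so they impose no condition on $J_k$, on $\Delta_k$, or on the accuracy in (2.5).

The two ends of (2.9) give the monotone rule and an averaged rule of Zhang–Hager type [17]. A damped version of the max rule with memory $C$ is also allowed:

$$R_{k+1}=\min\Big\{\max_{0\le j\le\min\{C,k+1\}}f_{k+1-j},\ (1-\tau)R_k+\tau f_{k+1}\Big\}.$$

We make no claim for the undamped max rule.

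## 3 Global convergence analysis

Assumption 1 is in force throughout. If the algorithm stops, it does so at an interior point with $g=0$. We therefore consider infinite runs, and we write $s_k=x_{k+1}-x_k$.

We call $\bar x\in\Omega$ *asymptotically stationary* if there are points $z_j\in\Omega^\circ$ with $z_j\to\bar x$ and $\chi(z_j)\to0$. If $g$ extends continuously to $\bar x$, this is the usual first-order condition $D(\bar x)g(\bar x)=0$, by (2.3).

For convergence of the whole sequence we use o-minimal structures on the real field. The following facts can be found in [18].

* A definable subset of $\mathbf R$ is a finite union of points and intervals. Derivatives, compositions and partial infima of definable functions are definable.
* (Monotonicity.) A definable function on $(0,\eta)$ is $C^1$ and monotone on some $(0,\eta']$. In particular, it has a limit in $[-\infty,+\infty]$ at $0$.
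* (Definable choice.) A definable family of nonempty sets has a definable selection.

A structure is *polynomially bounded* if each definable function of one variable is $O(s^N)$ as $s\to+\infty$, for some $N$. Examples are the semialgebraic sets, the globally subanalytic sets, and the extension of the latter by all real powers. Adding the exponential gives an o-minimal structure that is not polynomially bounded.

**Assumption 2** (at a point $\bar x\in\Omega$) For some open ball $B$ centred at $\bar x$, the restriction of $f$ to $B\cap\Omega^\circ$ is definable in an o-minimal structure, and one of the following holds.

(P) The structure is polynomially bounded.

(G) There is a continuous $h:(0,1]\to[1,\infty)$ with $\int_0^1\sqrt{h(s)/s}\,ds<\infty$ such that $|g_i(x)|\le h(\delta_i(x))$ for all $i$ and all $x\in B\cap\Omega^\circ$.

Case (P) includes every semialgebraic $F$ and every $F$ that is analytic near $\bar x$. Case (G) allows bounded gradients, and more generally $h(s)=\text{const}/(s\log^b(\mathrm e/s))$ with $b>2$. On the nonnegative orthant it includes $F(x)=G(x,x_1\log x_1,\dots,x_n\log x_n)$ with $G$ analytic on $\mathbf R^{2n}$.

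The first two lemmas explain the notion of stationarity.

**Lemma 3.1** Along any sequence in $\Omega^\circ$, we have $\chi\to0$ if and only if $e_ig_i\to0$ for every $i$.

**Proof** Put $a_i=e_i|g_i|\le|g_i|$. Since $w_ig_i^2=\bar d_i|g_i|\min\{1,|g_i|\}$, (2.4) gives

$$\min\{a_i,\gamma a_i^2\}\min\{1,a_i\}\le w_ig_i^2\le a_i.\qquad\square$$

For a convergent sequence in the nonnegative orthant, this says that $x_ig_i\to0$ and $\min\{g_i,0\}\to0$, which is the first-order condition of [8]. The next lemma shows that the condition is necessary for optimality. Its proof is the barrier argument of [8, Theorem 1], adapted to an $f$ that need not extend to the boundary.

**Lemma 3.2** Let $\bar x\in\Omega$, and suppose that $\bar f=\liminf_{x\to\bar x,\,x\in\Omega^\circ}f(x)$ is finite. If $f\ge\bar f$ on $B\cap\Omega^\circ$ for some closed ball $B$ centred at $\bar x$, then $\bar x$ is asymptotically stationary. In particular, this holds if $\bar f=0$.

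**Proof** Let $b(x)$ be the sum of the terms $-\log(x_i-l_i)$ and $-\log(u_i-x_i)$ over the finite bounds. On $B\cap\Omega^\circ$ it is bounded below and tends to $+\infty$ at $\partial\Omega$. For $\mu>0$, the function $f(x)+\|x-\bar x\|^2+\mu b(x)$ therefore has a minimizer $z_\mu$ on this set. Comparison with any fixed $x\in B\cap\Omega^\circ$ gives

$$\limsup_{\mu\downarrow0}\|z_\mu-\bar x\|^2\le f(x)-\bar f+\|x-\bar x\|^2.$$

The right side can be made arbitrarily small, so $z_\mu\to\bar x$. For small $\mu$, the point $z=z_\mu$ is interior to $B$, and hence

$$g_i(z)=\frac{\mu}{z_i-l_i}-\frac{\mu}{u_i-z_i}-2(z_i-\bar x_i),$$

where $\mu/\infty=0$. For either sign of $g_i$, it follows that $e_i|g_i|\le\mu+2\|z_\mu-\bar x\|$. Now apply Lemma 3.1. $\square$

From now on let $c_0=\tau\beta\kappa$, $c_1=K\sqrt n$ and $c_2=(1-\beta)\kappa/c_1$.

**Lemma 3.3** Algorithm 2.1 is well defined, with $x_k\in\Omega^\circ$ and $0<f_k\le R_k$. The sequence $R_k$ decreases strictly to a limit $f_*\ge0$. If infinitely many iterations are fast, then $F_k\to0$. At every regular iteration,

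$$R_k-R_{k+1}\ge c_0\alpha_k\chi_k^2,\qquad\|s_k\|\le c_1\alpha_k\chi_k.\tag{3.1}$$

If moreover $\alpha_k<1$, there is $\xi_k\in\Omega^\circ$ with

$$\|\xi_k-x_k\|\le\|s_k\|/\omega,\qquad\|g(\xi_k)-g_k\|\ge c_2\chi_k.\tag{3.2}$$

**Proof** Suppose inductively that $x_k\in\Omega^\circ$ and $f_k\le R_k$. We have $f_k>0$, because an interior zero of $f$ has $g=0$.

By (2.4), $w_i|g_i|\le e_i$. Since $w_i\le1$, also $\|v_k\|\le\theta\chi_k$. Thus $v_k\in Q_k$. As $g_k^Tv_k=-\theta\chi_k^2$, the value $t=1$ satisfies (2.7). So $p_k$ exists, and it lies in the convex set $Q_k$. Consequently $\|p_k\|\le c_1\chi_k$, and $x_k+\alpha p_k\in\Omega^\circ$ for all $\alpha\in[0,1]$.

Backtracking terminates because $g_k^Tp_k<0$ and $R_k\ge f_k$. By (2.7) and (2.8), the interval in (2.9) is nonempty, and

$$R_k-R_{k+1}\ge\tau(R_k-f_{k+1})\ge c_0\alpha_k\chi_k^2.$$

This proves (3.1). A fast iteration gives $R_{k+1}\le\nu R_k$. The assertions on $R_k$ and $F_k$ follow.

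If $\alpha_k<1$, the step size $\alpha_k/\omega\le1$ was rejected. Since $R_k\ge f_k$, the mean value theorem gives a point $\xi_k$ between $x_k$ and $x_k+s_k/\omega$ with $g(\xi_k)^Tp_k>\beta g_k^Tp_k$. Hence $(g(\xi_k)-g_k)^Tp_k>(1-\beta)\kappa\chi_k^2$, which implies (3.2). $\square$

The next lemma rules out the behaviour seen in Examples 2.1 and 2.2. The point is that a run with summable step sizes cannot approach the boundary.

**Lemma 3.4** If only finitely many iterations are fast, then $\liminf_{k\to\infty}\chi_k=0$.

**Proof** Otherwise there are $\varepsilon>0$ and $k_0$ such that every iteration $k\ge k_0$ is regular and has $\chi_k\ge\varepsilon$. By (3.1), $\sum_{k\ge k_0}\alpha_k\chi_k^2<\infty$. Hence both $\sum\alpha_k$ and $\sum\|s_k\|$ are finite, and $x_k$ converges to some $\bar x\in\Omega$.

Let $l_i$ be finite. Since $p_k\in Q_k$, we have $x_{k+1,i}-l_i\ge(1-\theta\alpha_k)(x_{k,i}-l_i)$. Therefore

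$$\bar x_i-l_i\ge(x_{k_0,i}-l_i)\prod_{k\ge k_0}(1-\theta\alpha_k)>0.$$

The same argument applies to finite upper bounds. So $\bar x\in\Omega^\circ$, and $g$ is continuous at $\bar x$.

Since $\alpha_k\to0$, (3.2) holds for all large $k$. Then $\xi_k\to\bar x$ while $\|g(\xi_k)-g_k\|\ge c_2\varepsilon$, a contradiction. $\square$

**Lemma 3.5** Let $\bar x$ be an accumulation point of $\{x_k\}$, let $B$ be an open ball centred at $\bar x$, and let $b_k\ge0$ be summable. Suppose that $\|s_k\|\le b_k$ for all large $k$ with $x_k\in B$. Then $\sum\|s_k\|<\infty$ and $x_k\to\bar x$.

**Proof** Choose a large $k_0$ for which $\|x_{k_0}-\bar x\|+\sum_{k\ge k_0}b_k$ is less than the radius of $B$. By induction, $x_k\in B$ and $\|s_k\|\le b_k$ for all $k\ge k_0$. $\square$

We now prove a KL inequality for $\chi$. Following a definable curve of nearly minimal slope is Kurdyka's method [9]. The additional difficulty is that $W$ depends on $g$, and $w_i$ can be much smaller than $\delta_i$ where $g_i$ is large.

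**Lemma 3.6** Let Assumption 2 hold at $\bar x$, and let $f_*\in\mathbf R$. Then there are $\eta>0$ and a nonincreasing integrable function $\varphi:(0,\eta)\to(0,\infty)$ such that

$$\varphi(f(x)-f_*)\,\chi(x)\ge1\quad\text{for all }x\in B\cap\Omega^\circ\text{ with }0<f(x)-f_*<\eta.\tag{3.3}$$

**Proof** Let $S_t=\{x\in B\cap\Omega^\circ\mid f(x)=f_*+t\}$. By o-minimality, $S_t$ is either empty for all small $t>0$ or nonempty for all small $t>0$. In the first case (3.3) is vacuous for small $\eta$. In the second case put $\chi_*(t)=\inf_{S_t}\chi$, and choose a definable curve with

$$x(t)\in S_t,\qquad\chi(x(t))<\chi_*(t)+t.\tag{3.4}$$

We shrink $\eta$ finitely many times below. We may assume that on $(0,\eta]$ each $x_i(t)$ is $C^1$ and monotone, and that $\delta_i(t):=\delta_i(x(t))$ equals a fixed one of the functions $1$, $x_i(t)-l_i$, $u_i-x_i(t)$. Differentiating $f(x(t))=f_*+t$ gives

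$$1\le\sum_i|g_i(x(t))|\,|x_i'(t)|.\tag{3.5}$$

In particular, $\chi(x(t))>0$.

For a continuous $h:(0,1]\to[1,\infty)$ with $\int_0^1\sqrt{h(s)/s}\,ds<\infty$, set

$$A_h(t)=\sum_i|x_i'(t)|\sqrt{h(\delta_i(t))/\delta_i(t)}.$$

This function is integrable on $(0,\eta)$. Indeed, a term with $\delta_i\equiv1$ is integrable because $x_i$ is monotone and bounded. In any other term $|x_i'|=|\delta_i'|$, and we substitute $s=\delta_i(t)$.

We claim that $1/\chi(x(t))$ is integrable near $0$.

*Case (G).* Here $w_i\ge\delta_i/h(\delta_i)$, so $|g_i|\le\chi\sqrt{h(\delta_i)/\delta_i}$. By (3.5), $1/\chi(x(t))\le A_h(t)$.

*Case (P).* From $\chi^2\ge\delta_i\min\{g_i^2,|g_i|\}$ we get

$$|g_i|\le\chi/\sqrt{\delta_i}+\chi^2/\delta_i.$$

Let $A_1$ denote $A_h$ for $h\equiv1$, and put $M=\sum_i|x_i'|/\delta_i$. Then (3.5) gives $1\le\chi A_1+\chi^2M$. One of the two terms is at least $1/2$, so

$$\frac1{\chi(x(t))}\le2A_1(t)+\sqrt{2M(t)}\le2A_1(t)+\sqrt2\sum_i\sqrt{\frac{|x_i'(t)|}{\delta_i(t)}}.\tag{3.6}$$

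If $\delta_i\equiv1$, the $i$th square root is at most $1+|x_i'|$, which is integrable. Otherwise it equals $\sqrt{|\delta_i'|/\delta_i}$. The definable function $t\delta_i'(t)/\delta_i(t)$ has a limit as $t\downarrow0$, and we show that this limit is finite.

If the limit were $-\infty$, then $t\delta_i(t)$ would be positive and decreasing near $0$, which is impossible since $\delta_i\le1$. If it were $+\infty$, then $\delta_i(t)/t^N$ would be increasing near $0$ for every $N$. This would give $\delta_i(t)=O(t^N)$ for every $N$, contradicting polynomial boundedness of $s\mapsto1/\delta_i(1/s)$.

The $i$th square root is therefore $O(t^{-1/2})$, and the claim follows from (3.6).

In both cases, (3.4) now shows that $1/(\chi_*(t)+t)$ is integrable near $0$. So it is impossible that $\chi_*(t)<t$ for all small $t$. By o-minimality, $\chi_*(t)\ge t$ for all small $t$. Hence $1/\chi_*(t)\le2/(\chi_*(t)+t)$ is integrable near $0$. We may assume that $1/\chi_*$ is monotone on $(0,\eta]$. Then $\varphi(t)=\max\{1/\chi_*(t),1/\chi_*(\eta)\}$ has all the required properties. $\square$

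**Theorem 3.1** Let Assumption 1 hold, and let $\{x_k\}$ be generated by Algorithm 2.1. Then every accumulation point of $\{x_k\}$ is asymptotically stationary. More precisely:

(a) If infinitely many iterations are fast, then $F(x_k)\to0$.

(b) Otherwise $\liminf_k\chi_k=0$, and every accumulation point is the limit of a subsequence of $\{x_k\}$ along which $\chi_k\to0$.

**Proof** Part (a) is contained in Lemma 3.3. In that case every accumulation point has $\bar f=0$, so it is asymptotically stationary by Lemma 3.2.

The first assertion of (b) is Lemma 3.4. Suppose that the second fails at an accumulation point $\bar x$. Then there are $\varepsilon>0$ and an open ball $B$ centred at $\bar x$ such that $\chi_k\ge\varepsilon$ for all large $k$ with $x_k\in B$. For these $k$, (3.1) gives

$$\|s_k\|\le\frac{c_1}{c_0\varepsilon}(R_k-R_{k+1}).$$

By Lemma 3.5, $x_k\to\bar x$. Thus $\chi_k\ge\varepsilon$ for all large $k$, contrary to Lemma 3.4. $\square$

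The conclusion of [1, Theorem 3.2] follows for Algorithm 2.1 under weaker hypotheses than those of [1].

**Corollary 3.1** Let Assumption 1 hold.

(a) If $\{x_k\}$ is bounded and $g$ extends continuously to $\Omega$, then (1.2) holds.

(b) If $g$ is uniformly continuous on $\Omega^\circ$, then $\chi_k\to0$, whether or not $\{x_k\}$ is bounded.

**Proof** (a) Both $D$ and $\chi$ extend continuously to $\Omega$. By Theorem 3.1, $\chi$ vanishes at every accumulation point, so $\chi_k\to0$. Since $D_k$ and $g_k$ are bounded, (2.3) gives (1.2).

(b) Suppose that $\chi_k\ge\varepsilon>0$ along a subsequence. If only finitely many iterations are fast, (3.1) gives $\alpha_k\to0$ and $s_k\to0$ along that subsequence. Then (3.2) contradicts uniform continuity.

Otherwise $f_k\to0$. Choose $a\in(0,1]$ such that $\|g(x)-g(y)\|\le\varepsilon/2$ whenever $\|x-y\|\le a\sqrt n$. The vector $v_k=-\theta W_kg_k$ lies in $Q_k$ and satisfies $\|v_k\|\le\min\{\sqrt n,\theta\chi_k\}$. Along the subsequence we obtain

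$$0\le f(x_k+av_k)\le f_k-a\theta\chi_k^2+a\theta\chi_k\varepsilon/2\le f_k-a\theta\varepsilon^2/2,$$

which is impossible for large $k$. $\square$

We come to the main result. Its proof extends the KL argument of [10] to the reference values $R_k$. Averaged reference values were treated in [11, 12] under a relative error or local Lipschitz condition, and neither is available here.

**Theorem 3.2** Let Assumption 1 hold, and let $\{x_k\}$ be generated by Algorithm 2.1. Suppose that $\{x_k\}$ has an accumulation point $\bar x$ at which Assumption 2 holds. Then

$$\sum_{k=0}^\infty\|x_{k+1}-x_k\|<\infty,\qquad\lim_{k\to\infty}x_k=\bar x,$$

and $\bar x$ is asymptotically stationary.

**Proof** Let $f_*=\lim R_k$ and $r_k=R_k-f_*>0$. Take $B$, $\eta$ and $\varphi$ from Lemma 3.6. Consider an index $k\ge1$ with $r_k<\eta$ and $x_k\in B$. There are three cases.

*Case 1: the iteration is fast.* From (2.6) and $R_{k+1}\le\nu R_k$,

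$$\|s_k\|\le KR_k^{1/4}\le\frac{K}{1-\nu^{1/4}}\big(R_k^{1/4}-R_{k+1}^{1/4}\big).\tag{3.7}$$

*Case 2: the iteration is regular and $f_k-f_*\ge r_k/2$.* Since also $f_k-f_*\le r_k<\eta$, (3.3) gives $1/\chi_k\le\varphi(r_k/2)$. By (3.1) and the monotonicity of $\varphi$,

$$\|s_k\|\le\frac{c_1}{c_0}\,\frac{r_k-r_{k+1}}{\chi_k}\le\frac{c_1}{c_0}\int_{r_{k+1}}^{r_k}\varphi(t/2)\,dt.\tag{3.8}$$

*Case 3: the iteration is regular and $f_k-f_*<r_k/2$.* Inequality (2.9) at iteration $k-1$ gives

$$r_k\le(1-\tau)r_{k-1}+\tau r_k/2\le(1-\tau/2)r_{k-1}.$$

Put $\rho=\sqrt{1-\tau/2}<1$. Using $\alpha_k\le1$ and (3.1), we find

$$\|s_k\|\le c_1\sqrt{\alpha_k\chi_k^2}\le c_1\sqrt{r_k/c_0}\le\frac{c_1}{(1-\rho)\sqrt{c_0}}\big(\sqrt{r_{k-1}}-\sqrt{r_k}\big).\tag{3.9}$$

For every large $k$, let $b_k$ be the sum of the rightmost expressions in (3.7), (3.8) and (3.9). Each of the three is nonnegative and telescopes, and $\varphi$ is integrable. Hence $\sum b_k<\infty$. Lemma 3.5 gives finite length and convergence, and Theorem 3.1 gives stationarity. $\square$

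In Example 2.2, $f$ is semialgebraic, its level sets are bounded, and the root is the only asymptotically stationary point. Algorithm 2.1 therefore converges to the root from every starting point.

Because case (P) asks for nothing at the boundary, an infinite bound can be treated as a finite one. Define $T:(-1,1)^n\to\mathbf R^n$ by $T(z)_i=z_i/\sqrt{1-z_i^2}$.

**Corollary 3.2** Let Assumption 1 hold, and let $f$ be definable on $\Omega^\circ$ in a polynomially bounded o-minimal structure. Apply Algorithm 2.1 to $F\circ T$ on the bounded box with interior $T^{-1}(\Omega^\circ)$. Let $z_k$ be its iterates, and put $x_k=T(z_k)$. Then every coordinate of $x_k$ converges in $[-\infty,+\infty]$. Moreover, either $F(x_k)\to0$, or there is a subsequence along which $\chi(x_k)\to0$ and $x_{k,i}\,g_i(x_k)\to0$ for every coordinate $i$ with an infinite limit.

**Proof** The map $T$ is a semialgebraic diffeomorphism, so Theorem 3.2 gives $z_k\to\bar z$. This proves the first assertion.

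Mark the quantities of the transformed problem with a tilde, so that $\tilde g_i=(1+x_i^2)^{3/2}g_i$. If $F(x_k)\not\to0$, Theorem 3.1 and Lemma 3.1 give a subsequence along which $\tilde e_i\tilde g_i\to0$ for all $i$.

If $|\bar z_i|<1$, then $x_{k,i}$ is bounded. Since $dz_i/dx_i=(1+x_i^2)^{-3/2}$, the number $\tilde e_i$ is at least a fixed positive multiple of $e_i$. Hence $e_ig_i\to0$.

If $|\bar z_i|=1$, then for large $k$ we have $\tilde e_i\ge1-|z_i|\ge1/(2(1+x_i^2))$. Hence $(1+x_i^2)^{1/2}g_i\to0$, which gives both $x_ig_i\to0$ and $e_ig_i\to0$. Lemma 3.1 completes the proof. $\square$

Definability alone is not enough in Theorem 3.2. The next example also shows that the exponent $b>2$ mentioned after Assumption 2 cannot be replaced by $b=2$.

**Example 3.1** Let $\Omega=[0,1/\mathrm e]\times\mathbf R$, write $\lambda=\log(1/x_1)$, and let $F(x)=(\sqrt{2/\lambda},0)^T$. Then $f=1/\lambda$ is definable using the exponential. For $x_1<1/(2\mathrm e)$,

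$$g_1=\frac1{x_1\lambda^2}>1,\qquad g_2=0,\qquad W=\operatorname{diag}(x_1^2\lambda^2,1),\qquad\chi=\frac1\lambda.$$

Start in this region, omit step 2, and keep $\Delta_k=3$ and $J_k=F'(x_k)$. Both vectors $q=(-2x_1\lambda,\pm\chi)^T$ solve (2.5) exactly. Step 3 turns them into $p=(-\theta x_1,\pm\chi)^T$, and $\alpha_k$ does not depend on the sign.

The numbers $\lambda_k$ increase, and they tend to infinity by Lemma 3.4. Since $\lambda_{k+1}-\lambda_k=-\log(1-\theta\alpha_k)\le\theta\alpha_k/(1-\theta)$,

$$\sum_k\alpha_k\chi_k\ge\frac{1-\theta}{\theta}\sum_k\log\frac{\lambda_{k+1}}{\lambda_k}=\infty,\qquad\text{while}\quad\alpha_k\chi_k\to0.$$

The signs can therefore be chosen so that the second coordinate stays bounded and crosses $[0,1]$ infinitely often. This run is bounded and does not converge.

Finally, the safeguards preserve the known local rate of the projected Newton step of [5]. Let $P_\Omega$ be the projection onto $\Omega$. Whenever $F'(x_k)$ exists and is invertible, use in step 2 the point

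$$y_k=x_k+\sigma_k\big(P_\Omega(x_k-F'(x_k)^{-1}F_k)-x_k\big),\qquad\sigma_k=\max\{\theta,1-\|F_k\|\}.\tag{3.10}$$

It lies in $\Omega^\circ$ because $\sigma_k<1$.

**Proposition 3.1** Let step 2 use (3.10), and let $\bar x\in\Omega$ be an accumulation point. Suppose that $F$ extends to a neighbourhood of $\bar x$ with a Lipschitz Jacobian, that $F(\bar x)=0$, and that $F'(\bar x)$ is invertible. Then $x_k\to\bar x$ Q-quadratically.

**Proof** Let $\varepsilon_k=\|x_k-\bar x\|$ be small. The standard Newton estimate and the nonexpansiveness of $P_\Omega$ give

$$\|y_k-\bar x\|\le\|F_k\|\varepsilon_k+\|x_k-F'(x_k)^{-1}F_k-\bar x\|=O(\varepsilon_k^2).$$

Thus $f(y_k)=O(\varepsilon_k^4)$ and $\|y_k-x_k\|=O(\varepsilon_k)$, whereas $f_k$ is at least a positive multiple of $\varepsilon_k^2$. So there is a ball about $\bar x$ in which (2.6) holds and $\varepsilon_{k+1}=O(\varepsilon_k^2)\le\varepsilon_k/2$. The sequence enters this ball, and the result follows by induction. $\square$
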